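# A Theoretical Analysis of the Price of Soundness in Multiple-Instance Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiple-instance (MI) method is sound if it accounts for bag labels by means of an instance classifier. Set kernels are convex and accurate, but unsound. We determine what it costs to restore soundness in three families of methods.

(i) For convex programs, the price is polynomial at every fixed bag size. From any set kernel that separates all two-instance bags with a margin, we learn an instance classifier in polynomial time, whatever the concept and the bag distribution. We also convert set kernels into exactly sound and complete semidefinite formulations for every bag size.

(ii) For linear and quadratic programs, the price is unconditionally large. On hyperplanes with margin $\gamma$ and bags of size two, soundness raises the complexity from $\exp(O(\log^2(1/\gamma)))$ to $\exp(\Theta(\gamma^{-1/2}))$.

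(iii) For general efficient algorithms, the price is superpolynomial if public-key encryption exists. Bag labels can be efficiently learnable under every distribution even though no accurate instance classifier of any form can be found efficiently.

## 1. Introduction

A chemist who screens molecules against a target would like to know two things: which molecules bind, and which of their conformations could be responsible. An assay reports only the first. A model that scores individual conformations addresses both, whereas a model that scores whole molecules may predict well without pointing to any conformation.

Multiple-instance learning (Dietterich et al., 1997) abstracts this situation. Examples are *bags* of *instances*, and a bag is positive exactly when it contains a positive instance. Some support vector machine (SVM) methods search for an instance classifier, usually through a non-convex program (Andrews et al., 2003). Others apply a set kernel to whole bags and solve a convex one (Gärtner et al., 2002). Hybrids also exist (Bunescu & Mooney, 2007).

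Doran & Ray (2014) organized these methods by *soundness*, *completeness* and *convexity*, and showed that a program searching over instance hyperplanes cannot have all three. They refuted a lemma of Gärtner et al. that extracted an instance separator from a bag separator. They also found that unsound set kernels were the most accurate methods on their data, and suggested that these kernels use information unavailable to instance-based methods.

Their impossibility result requires the output to be a hyperplane in the original space. It leaves open whether producing *some* instance classifier is harder than classifying bags. Below, we show that the answer depends on the family of methods. Complete set kernels can be made sound, which gives a valid replacement for the lemma of Gärtner et al. (Theorems 1 and 2). The conversion uses semidefinite constraints, and linear constraints provably cannot replace them (Theorem 3). For arbitrary efficient learners, no conversion exists under a standard assumption (Theorem 4).

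## 2. Soundness and Learnability with Set Kernels

We first give quantitative versions of the properties of Doran and Ray. Our one relaxation is that the learned instance classifier need not belong to the target class.

**Definition 1.** *A* concept *is a map $h:X\to\{-1,0,+1\}$, where $0$ marks instances inside the margin. A* bag of size $k$ *is a list of $k$ instances, with repetition allowed. The labeled bag $(B,+1)$ is* consistent *with $h$ if $h(x)=+1$ for some $x\in B$, and $(B,-1)$ is consistent with $h$ if $h(x)=-1$ for all $x\in B$. The* bag error *of $f:X\to\mathbb R$ is the probability that the rule "predict $+1$ iff $\max_{x\in B}f(x)>0$" mislabels a random bag.*

For example, the class $\mathcal L_{n,\gamma}$ of margin-$\gamma$ hyperplanes has $x$ and $w$ in the unit ball of $\mathbb R^n$, with $h_w(x)=\pm1$ when $\pm\langle w,x\rangle\ge\gamma$.

**Definition 2.** *A* convex formulation *assigns to each labeled bag a closed convex subset $K(B,Y)$ of a Hilbert space. Its program minimizes $\|W\|^2$ subject to $W\in K(B_i,Y_i)$ for all training bags.*

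- *It is* complete for $\mathcal H$ with radius $R\ge1$ *if each $h\in\mathcal H$ has a point $W_h$ of norm at most $R$ that lies in $K(B,Y)$ for every $(B,Y)$ consistent with $h$.*
- *It is* sound *if there are instance scores $f_W(x)$, 1-Lipschitz in $W$, such that $Y\max_{x\in B}f_W(x)\ge1$ whenever $W\in K(B,Y)$.*
- *It is a* set kernel formulation *if $K(B,Y)=\{W:Y\langle W,\Phi(B)\rangle\ge1\}$ for a feature map with $\|\Phi(B)\|\le1$.*

The radius is an inverse margin, and it controls sample complexity in the usual way. The map $\Phi$ is arbitrary, so it may use bag size, bag structure, or interactions between instances.

Every sound formulation yields a set kernel. The sets $K(B,+1)$ and $K(B,-1)$ are at distance at least 2, and the hyperplanes separating them define a set kernel formulation of radius $O(R)$.

Our first result is a converse. Write $\mathcal H^k$ for the direct sum of $k$ copies of $\mathcal H$, whose concepts are the maps $(x,j)\mapsto h_j(x)$ on $X\times\{1,\dots,k\}$ with $h_1,\dots,h_k\in\mathcal H$. For instance, $\mathcal L_{n,\gamma}^k$ embeds in $\mathcal L_{kn,\gamma/\sqrt k}$. All four theorems are proved in the appendix.

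**Theorem 1.** *Let $X$ and $\mathcal H$ be finite, and consider bags of size $k\ge2$. If a set kernel formulation is complete for $\mathcal H^k$ with radius $R$, then a sound convex formulation, given by linear matrix inequalities, is complete for $\mathcal H$ with radius $(2kR)^{O(\log k)}$. The implied constant is absolute.*

Earlier general reductions run in the opposite direction. Blum & Kalai (1998) obtain bag learners from noise-tolerant instance learners when instances are independent. Sabato & Tishby (2012) do so for arbitrary bags from instance learners that handle one-sided error. Goel & Klivans (2019) give kernel algorithms for bag labels of particular classes.

The closest technical work is that of Sherstov (2013; 2018), who showed that a polynomial sign-representing a disjunction yields rational approximations of its components. Theorem 1 carries his arguments from polynomial degree over to arbitrary kernels, and turns the resulting ratios into a sound program.

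Theorem 1 asserts that suitable features exist. The next result finds them from data, using the given kernel as a black box. It needs neither a concept class nor direct sums.

**Theorem 2.** *Fix $k\ge2$. Let $h$ be any concept, and suppose a set kernel formulation for bags of size two is complete for $\{h\}$ with radius $R$. There is an algorithm that, given $R$, $\epsilon\in(0,1/2)$, access to the kernel, and samples from any distribution of size-$k$ bags consistent with $h$, returns an instance classifier with expected bag error at most $\epsilon$. Training and prediction use a number of bags, kernel evaluations and arithmetic operations polynomial in $R/\epsilon$.*

## 3. Theoretical Analysis of a Sound Formulation

Both theorems use the following construction.

**The program.** Let $\phi$ and $\chi$ be instance feature maps. In a bag $B=(x_1,\dots,x_k)$, the *context* of $x_j$ is the vector $u_j=\bigotimes_{i\ne j}\chi(x_i)$, which lies in a tensor product space $V$. The parameter $W$ is a linear map from the feature space of $\phi$ to symmetric operators on $V$, with the Hilbert–Schmidt norm. Writing $W[x]=W(\phi(x))$, we set
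$$
\begin{aligned}
K(B,-1)&=\{W: W[x_j]\preceq0\text{ for all }j\},\\
K(B,+1)&=\Big\{W:\tfrac1k\textstyle\sum_j\langle u_j,W[x_j]u_j\rangle\ge2\Big\}.
\end{aligned}\tag{1}
$$
The first line is a localizing constraint in the sense of Lasserre (2001). When $\chi\equiv1$, the program constrains negative instances individually and positive bags through their average, as does that of Bunescu & Mooney (2007).

**Soundness.** Suppose $\|\phi(x)\|,\|\chi(x)\|\le1$, and let
$$f_W(x)=\max_{\|u\|\le1}\langle u,W[x]u\rangle-1 .$$
This score is 1-Lipschitz in $W$. It equals $-1$ on every instance of a feasible negative bag. In a feasible positive bag some term of the average is at least 2, so some instance scores at least 1. Training uses the actual context of an instance, while the classifier maximizes over contexts and depends on $x$ alone.

**Completeness.** Say that a pair of real functions $(P,Q)$ *resolves* $x$ if
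$$h(x)=-1\Rightarrow|P(x)|\le|Q(x)|,\qquad h(x)=+1\Rightarrow|P(x)|\ge2\max(1,|Q(x)|).$$
Put $\ell=\lceil\log_{16}(4k+5)\rceil$ and
$$a=P^{4\ell}-Q^{4\ell},\qquad q=1+Q^{2\ell}.\tag{2}$$
When $Q\equiv1$ we may take $q\equiv1$ instead. The next lemma adds ratios and clears denominators, following Beigel et al. (1995).

**Lemma 1.** *Suppose $a(x)=\langle\alpha,\phi(x)\rangle$ and $q(x)=\langle c,\chi(x)\rangle$. Let $\bar c=c^{\otimes(k-1)}$ and $W^*[x]=k\,a(x)\,\bar c\,\bar c^{\top}$. Then $\|W^*\|=k\|\alpha\|\|c\|^{2(k-1)}$, and $W^*$ satisfies (1) on every consistent bag whose instances are all resolved.*

*Proof.* The norm is that of a tensor product. On resolved negative instances $a\le0$, so $W^*[x]\preceq0$.

We have $a/q^2\ge-1$ everywhere. On a resolved positive instance, $a/q^2\ge(16^\ell-1)/4\ge k+1$. For a positive bag, the average in (1) therefore equals
$$\prod_i q(x_i)^2\sum_j\frac{a(x_j)}{q(x_j)^2}\ \ge\ (k+1)-(k-1)=2.\qquad\square$$

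**From bags to instances.** Gärtner et al. evaluated the bag separator on singleton bags. We instead pair each instance with a companion drawn from an optimal strategy of a zero-sum game.

Let $Z$ be a set of points labeled $\pm1$. Let $F$ be a symmetric function on pairs, with $F\le-1$ when both points are negative and $F\ge1$ otherwise. Define $S=-F$ on pairs of positive points and $S=F$ on all other pairs.

**Lemma 2.** *(a) If $Z$ is finite and nonempty, there are a probability vector $u$ and a sign $\tau$ with $\tau Su\ge0$.*

*(b) For any finitely supported probability vector $u$ and sign $\tau$, there is a pair $(P,Q)$ that resolves every $z$ with $\tau(Su)(z)\ge-1/20$. Both functions are linear combinations of the $F(\cdot,z')$, with coefficients at most $10u(z')$ in absolute value.*

*Proof.* (a) By the minimax theorem, either some $u$ has $Su\ge0$ or some $u$ has $u^\top S\le0$. The matrix $S$ is symmetric, so the second case gives $Su\le0$.

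(b) Let $G$ and $E$ be the sums of $u(z')F(\cdot,z')$ over negative and positive $z'$, respectively, and let $g=|G|$. At a point with label $\sigma$,
$$G=\sigma g,\qquad E\ge0,\qquad g+E\ge1,\qquad Su=\sigma(g-E).$$
Since $g+E\ge1$, the inequality $g-E\le1/20$ implies $g\le\frac98E$. Likewise $E-g\le1/20$ implies $E\le\frac98g$.

If $\tau=1$, take $P=8G+4E$ and $Q=5E$. A negative point has $g\le\frac98E$, so $|P|\le5E$. A positive point has $E\le\frac98g$, so $P\ge10E$, and also $P\ge4$.

If $\tau=-1$, take $P=10E$ and $Q=8G-4E$. A negative point has $E\le\frac98g$, so $|Q|\ge10E$. A positive point has $g\le\frac98E$, so $|Q|\le5E$ and $E\ge8/17$. $\square$

## 4. Limits of the Conversion

**Effect of Linear Constraints.** The convex MI SVMs studied by Doran and Ray are quadratic programs with linear constraints. Within that family soundness is expensive, whatever features and instance scores are used.

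**Theorem 3.** *There is a constant $c>0$ such that the following holds for all sufficiently small $\gamma$ and all $n\ge2\lceil\gamma^{-3}\rceil$. Suppose a sound convex formulation for bags of size two is complete for $\mathcal L_{n,\gamma}$ with radius $R$. Suppose each set $K((x,x),-1)$ is described by at most $M\ge1$ linear inequalities, with auxiliary variables and linear equations allowed. Then $MR\ge\exp(c/\sqrt\gamma)$.*

The constraints for positive bags may be arbitrary convex sets.

The bound is tight, by the Chebyshev construction used by Klivans & Servedio (2008) and Kanade & Thaler (2014). Let $y=\langle w,x\rangle$, $q\equiv1$ and $a=(T_D(1+y)-1)/2$. Then $a\ge-1$ everywhere, $a\le0$ for $y\le0$, and $a\ge3$ for $y\ge\gamma$, for a suitable $D=O(\gamma^{-1/2})$. These are the only properties used in Lemma 1. The constraints (1) become linear, and the radius is $2^{O(D)}$.

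Unsound quadratic programs do far better (Klivans & Servedio, 2008). Let $N(y)=\prod_{0\le j\le\log_2(1/\gamma)}(1+2^jy)^2$. Then $N(y)\ge1$ for $y\ge0$, and $N(y)\ge9N(-y)$ on $[\gamma,1]$. Hence
$$N(y)N(y')+N(y)N(-y')+N(-y)N(y')-N(-y)N(-y')$$
is at least $1/2$ on positive bags and at most $-1/2$ on negative bags. A polynomial in $\langle w,x\rangle$ and $\langle w,x'\rangle$ is linear in weighted tensor powers of $x$ and $x'$, with radius at most the sum of its absolute coefficients. Here that sum is $\exp(O(\log^2(1/\gamma)))$.

Rounding $w$ and $x$ to finite $\gamma/4$-nets and applying Theorem 1 gives the following comparison.

**Corollary 1.** *For margin-$\gamma$ hyperplanes and bags of size two, both set kernels and sound semidefinite programs achieve radius $\exp(O(\log^2(1/\gamma)))$. In dimension $n\ge2\lceil\gamma^{-3}\rceil$, the least value of $MR$ for sound, linearly constrained programs is $\exp(\Theta(\gamma^{-1/2}))$.*

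Known sign-rank lower bounds for two halfspaces (Bun et al., 2019; Bun & Juvekar, 2026) apply to sound and unsound formulations alike, so they do not detect this gap.

**Effect of Bag Structure.** One might expect Theorem 2 to extend from kernels to all efficient learners. It does not, because two instances can jointly certify that one of them is positive while each one alone looks negative.

**Theorem 4.** *Assume a semantically secure public-key encryption scheme with errorless decryption. For every $k\ge2$ there is a class of polynomial-time, $\pm1$-valued concepts with both of the following properties.*

*(a) Its bag labels are PAC-learnable in polynomial time, under every distribution of bags of size $k$.*

*(b) Even for bags of size two, no polynomial-time learner outputs, with probability at least $1/2$ for every concept and distribution, an instance classifier with bag error at most $1/3$. The classifier may be any circuit.*

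Unlike the hardness results of Pitt & Valiant (1988) and of Doran and Ray, part (b) does not restrict the form of the instance classifier. The hard distribution is separated by a set kernel with a single feature. Thus the hypothesis of Theorem 2, that *all* consistent pairs are separated, cannot be weakened to separation of the observed bags.

## 5. Conclusion

At a fixed bag size, a complete set kernel has at most a polynomial advantage over sound convex methods. Its advantage over sound linear and quadratic programs can be much larger, and a general bag learner can use information that no efficient instance-based learner can use.

Soundness here means consistency with bag labels. It does not imply recovery of the true instance labels, which bag labels need not determine. The exponents in Theorem 2 are large, and we make no empirical claim. Theorem 3 covers formulations in which the constraint for a bag depends only on that bag. We do not know whether the factor $\log k$ in Theorem 1 is necessary.

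## Appendix

Notation introduced in each part is local to that part.

### A. Proof of Theorem 1

For a matrix $A$ indexed by $\mathcal H\times X$, let $\|A\|$ be the least $r$ such that $A(h,x)=\langle c_h,\phi(x)\rangle$ with $\|c_h\|\le r$ and $\|\phi(x)\|\le1$. This is the factorization norm $\gamma_2$. It bounds every entry in absolute value, equals 1 on the all-ones matrix, and is submultiplicative under entrywise products.

Its dual norm satisfies $\|A\otimes A'\|_*=\|A\|_*\|A'\|_*$ (Lee et al., 2008). A nonnegative matrix $A$ has $\|A\|_*\le|A|$, where $|A|$ denotes the sum of its entries.

Let $Z$ consist of the pairs $z=(h,x)$ with $h(x)\ne0$, labeled by $h(x)$.

**Claim.** *Some matrices $P,Q$ resolve all of $Z$, with $\|P\|\le64kR$ and either $Q\equiv1$ or $(2+\|Q\|)^k\le(2R)^{44}$.*

Given the claim, (2) yields $\|a\|\le(2kR)^{O(\ell)}$ and $\|q\|^{2(k-1)}\le(2R)^{176\ell}$, where we take $q\equiv1$ if $Q\equiv1$. Factorizations of $a$ and $q$ supply $\phi$ and $\chi$, and Lemma 1 proves the theorem.

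To prove the claim, define
$$F(z_1,\dots,z_k)=\big\langle W_{(h_1,\dots,h_k)},\,\Phi((x_1,1),\dots,(x_k,k))\big\rangle .$$
This matrix has norm at most $R$. On $Z^k$ it is at most $-1$ when all $z_i$ are negative, and at least 1 otherwise. If $Z$ has no negative point, $P\equiv2$ and $Q\equiv1$ suffice, so assume it has one.

**Bags of size $k\le10$.** Fix $z_3,\dots,z_k$ at a negative point and symmetrize $F$ in its first two arguments. Each section $F(\cdot,z')$ has norm at most $R$. Lemma 2 gives $\|P\|,\|Q\|\le10R$, which proves the claim.

**Bags of size $k\ge11$.** We adapt the dual construction of Sherstov (2018). Let $t=\lfloor k/11\rfloor$, $\Gamma=64kR$ and $\Lambda=(2R)^{1/t}/2$. We show that there are $P,Q_0$ with $\|P\|\le\Gamma$, $\|Q_0\|\le\Lambda$, and
$$|P|\le1+Q_0\ \text{ on negative points},\qquad P\ge4(1+|Q_0|)\ \text{ on positive points}.\tag{3}$$
This suffices. If $\Lambda\le1$, the pair $(P/2,1)$ resolves $Z$. Otherwise $(P,1+Q_0)$ resolves $Z$, and $(3+\Lambda)^k\le(2\Lambda)^{2k}\le(2R)^{44}$ because $t\ge k/22$.

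Suppose (3) is infeasible. Write it as nonnegativity of $1+Q_0-P$ and $1+Q_0+P$ on negative points, and of $P-4-4Q_0$ and $P-4+4Q_0$ on positive points. By the minimax theorem, there are nonnegative weights $\mu_1,\dots,\mu_4$ on these four families, of total mass 1, whose weighted sum is negative for all $P,Q_0$ within the norm bounds. Put
$$\nu=\mu_1+\mu_2,\quad\pi=\mu_3+\mu_4,\quad\psi=\mu_2-\mu_1+\pi,\quad\zeta=\nu+4(\mu_4-\mu_3).$$
Maximizing the weighted sum gives $\Gamma\|\psi\|_*+\Lambda\|\zeta\|_*+|\nu|<4|\pi|$. Therefore
$$\|\psi\|_*\le4/\Gamma,\qquad\|\zeta\|_*\le4/\Lambda,\qquad|\nu|\le4/5 .$$

Let $\beta=\nu+\pi$, a probability measure. Let $\alpha=\beta-\psi=2\mu_1$. It is nonnegative and supported on negative points, and its mass is within $4/\Gamma\le1/(16k)$ of 1. Hence
$$\langle F,\alpha^{\otimes k}\rangle\le-|\alpha|^k\le-15/16 .$$
Replacing one factor at a time,
$$|\langle F,\beta^{\otimes k}-\alpha^{\otimes k}\rangle|\le Rk\,\frac4\Gamma\Big(1+\frac1{16k}\Big)^k<\frac18 .$$
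It follows that $\langle F,\beta^{\otimes k}\rangle<-3/4$.

Now choose a uniformly random $t$-subset $T$ of the coordinates. Form the tensor product with $\zeta$ in the coordinates of $T$ and $\nu$ elsewhere, and let $A$ be its expectation.

On all-negative tuples, $A=\beta^{\otimes k}$. On a tuple whose positive coordinates form a set $J$, only subsets $T\supseteq J$ contribute, so the absolute value of $A$ there is at most $(4t/k)^{|J|}\beta^{\otimes k}\le\beta^{\otimes k}$. Thus $\beta^{\otimes k}-A$ is nonnegative and supported where $F\ge1$. Consequently
$$\langle F,\beta^{\otimes k}\rangle\ge\langle F,A\rangle\ge-R(4/\Lambda)^t(4/5)^{10t}=-\tfrac12\big(8\cdot0.8^{10}\big)^t\ge-\tfrac12,$$
a contradiction. $\square$

### B. Proof of Theorem 2

Replace $\Phi(x,x')$ by its average with $\Phi(x',x)$, and let $F(x,x')=\langle W_h,\Phi(x,x')\rangle$. Then $|F|\le R$, and $F$ satisfies the hypothesis of Lemma 2 on instances with $h\ne0$. Let $\mu$ be the distribution of a uniformly chosen instance of a random bag. Set
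$$M=k4^k(10R)^{4\ell k},\qquad\eta=\frac{\epsilon}{4k(M+2)},\qquad s=\lceil CR^4/\eta^2\rceil,$$
where $C$ is a large absolute constant. The algorithm first draws companions $z_1,\dots,z_s$ independently from $\mu$.

**The companions resolve most instances.** Apply Lemma 2(a) to the companions with $h\ne0$, obtaining $u$ and $\tau$. Let $u'$ be the empirical distribution of $t=\lceil800R^2\ln(2s)\rceil$ draws from $u$. By Hoeffding's inequality and a union bound, some outcome has $\tau Su'\ge-1/20$ on all these companions.

By Lemma 2(b), all companions are therefore resolved by a pair $(P,Q)$ determined by $t$ indices and a sign. If an index names a companion with $h=0$, define the pair to be $(0,0)$. This convention covers the case in which no companion is labeled.

For fixed indices and sign, the remaining companions are independent of the pair. So the probability that some such pair resolves all companions but leaves $\mu$-mass greater than $\eta$ unresolved is at most $2s^te^{-\eta(s-t)}\le\eta$.

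Outside this event, some $(P,Q)$ resolves all instances of a random bag with probability at least $1-k\eta$. The algorithm does not need to find this pair.

**Features.** Let $\omega(x)=(1,\Phi(x,z_1),\dots,\Phi(x,z_s))$, a vector with $s+1$ blocks, each of norm at most 1. Take $\phi=\omega^{\otimes4\ell}$ and $\chi=\omega^{\otimes2\ell}$. Write $\|\cdot\|_1$ for the sum of block norms, which is multiplicative under tensor products.

Both $P$ and $Q$ are linear in $\omega$, with coefficient vectors of $\|\cdot\|_1$-norm at most $10R$. The vectors in Lemma 1 therefore satisfy
$$k\|\alpha\|_1\|\bar c\|_1^2\le M.\tag{4}$$
This bound does not depend on $s$. To exploit that, we give each block $J$ of $V$ its own slack variable, and use the instance score
$$f_W(x)=-1+\min\Big\{\sum_J\xi_J:\ \xi\ge0,\ W[x]\preceq\bigoplus_J\xi_JI\Big\}.$$
Every block of a context $u_j$ has norm at most 1, so $\langle u_j,W[x_j]u_j\rangle\le f_W(x_j)+1$.

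**Loss.** Charge a negative bag $1+\max_jf_W(x_j)$, and charge a positive bag
$$\max\Big(0,\ 2-\tfrac1k\textstyle\sum_j\langle u_j,W[x_j]u_j\rangle\Big).$$
This loss is convex and nonnegative. It vanishes on the sets (1), and it is at least 1 when $f_W$ mislabels the bag. It is $L$-Lipschitz with $L=(s+1)^{2\ell k}$, because $V$ has $(s+1)^{2\ell(k-1)}$ blocks and $\|\phi(x)\|\le(s+1)^{2\ell}$.

By Cauchy–Schwarz, $\bar c\,\bar c^\top\preceq\bigoplus_J\|\bar c\|_1\|\bar c_J\|I$. Together with (4), this shows that $W^*$ has loss at most $M+2$ on every bag. By Lemma 1, its expected loss is at most $k\eta(M+2)=\epsilon/4$. Also $\|W^*\|\le M$.

**Learning.** Draw $m$ fresh bags and minimize $\lambda\|W\|^2$ plus the average loss. For a convex $L$-Lipschitz loss, the expected risk of the minimizer exceeds the risk of any fixed $W^*$ by at most $\lambda\|W^*\|^2+2L^2/(\lambda m)$ (Shalev-Shwartz & Ben-David, 2014, Corollary 13.8, whose proof holds in any Hilbert space).

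Take $\lambda=\epsilon/(4M^2)$ and $m=\lceil8L^2/(\lambda\epsilon)\rceil$. The expected bag error is then at most $\eta+3\epsilon/4\le7\epsilon/8$.

**Computation.** Project the kernel's feature space onto the span of the vectors $\Phi(x,z_i)$ with $x$ a training instance. Applied in every block and tensor factor, this projection fixes the training features and commutes with $\bigoplus_J\xi_JI$. Compressing $W$ by it increases neither the norm nor any training loss.

The minimizer is thus the solution of a semidefinite program of polynomial size, whose data are computed from kernel values. By strong convexity, solving it to inverse-polynomial accuracy adds at most $\epsilon/8$ to the risk. For a new instance, the projected features are again obtained from kernel values, and $f_W$ is the value of another semidefinite program of polynomial size. $\square$

### C. Proof of Theorem 3

The proof combines three known ideas: the slack factorization of Yannakakis (1991), the principle that nonnegative factorizations vary slowly (cf. Göös et al., 2016), and symmetrization of feature maps (cf. Daniely et al., 2014).

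Let $d=\ln(32R(M+1))$. Suppose that $d\le c'/\sqrt\gamma$ for a small constant $c'$. We derive a contradiction.

Put $N=\lceil\gamma^{-3}\rceil$ and $\eta=3\gamma$. For $a_1,a_2,b_1,b_2\in\{\pm1\}^N$, let
$$w=\frac{(a_1,a_2)}{\sqrt{2N}},\qquad x_1=\frac{(b_1,0)}{\sqrt N},\qquad x_2=\frac{(0,b_2)}{\sqrt N}.$$
Write $W_w$ for the point supplied by completeness, and restrict the parameter space to the span of these finitely many points.

Draw the two pairs $(a_i,b_i)$ independently, with uniform marginals and independent coordinates of correlation $\rho_i$. If $|\rho_i|\ge\eta$, Hoeffding's inequality gives $h_w(x_i)=\operatorname{sign}\rho_i$ except with probability at most $p=e^{-1/\gamma}\le1/(64R)$.

**Separation.** Fix $B=(x_1,x_2)$ and let $C_i=K((x_i,x_i),-1)$. By soundness, each $W\in K(B,+1)$ is at distance at least 2 from $C_1$ or from $C_2$. Hence the convex set
$$\{(W-V_1,W-V_2):W\in K(B,+1),\ V_i\in C_i\}$$
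is at distance at least 2 from the origin. Some unit vector $(e_1,e_2)$ therefore has inner product at least 2 with all of its points.

Put $\beta_i=\sup_{V\in C_i}\langle e_i,V\rangle$ and $S_i(W)=\beta_i-\langle e_i,W\rangle$. Then $S_i\ge0$ on $C_i$, and $S_1+S_2\le-2$ on $K(B,+1)$. Each of these three sets contains some $W_w$, so $\beta_i\ge-R$ and $\beta_1+\beta_2\le2R$. Thus $|\beta_i|\le3R$ and $|S_i(W_w)|\le4R$.

Define $A_i(\rho_1,\rho_2)=\frac14+\mathbb E\,S_i(W_w)$. We establish three properties, which also hold with the two indices exchanged.

1. $A_1+A_2<0$ whenever $\rho_2\ge\eta$.
2. $A_2(\rho_1,\cdot)$ is a polynomial whose absolute coefficients sum to at most $5R$.
3. If $\rho_1\le-\eta$ and $|\rho|\le\frac12$, then $A_1(\rho_1,\rho)\ge\frac18$, and $A_1(\rho_1,\rho)$ is within a factor $4e^{d|\rho|}$ of $A_1(\rho_1,0)$.

Property 1 holds because the sum is at most $\frac12-2(1-p)+8Rp<0$.

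For property 2, condition on $(a_1,b_1)$. The mean of $\beta_2$ does not depend on $\rho_2$. Fourier expansion in $b_2$ and $a_2$ gives
$$\mathbb E\langle e_2,W_w\rangle=\sum_T\rho_2^{|T|}\langle\widehat{e_2}(T),\widehat W(T)\rangle .$$
By Cauchy–Schwarz and Parseval, these absolute coefficients sum to at most $R$.

**Proof of property 3.** Condition on a pair $(a_1,b_1)$ for which $h_w(x_1)=-1$. Then $C_1$ is fixed, and $W_w\in C_1$ for every $a_2$. For each $b_2$, Farkas' lemma expresses $S_1$ on $C_1$ as a nonnegative combination of the $M$ constraint slacks and the constant 1. Therefore
$$S_1(W_w)=\sum_{j=0}^M\lambda_jf_j(a_2)g_j(b_2)$$
with nonnegative terms. Scaling each nonzero $f_j$ and $g_j$ to have maximum 1, we may take $0\le\lambda_j\le4R$.

Let $r=|\rho|$. For nonnegative $f,g$ and $\rho$-correlated $a,b$, the two-function hypercontractive inequality and its reverse (O'Donnell, 2014; Mossel et al., 2006) state that
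$$\|f\|_{1-r}\|g\|_{1-r}\le\mathbb E\,f(a)g(b)\le\|f\|_{1+r}\|g\|_{1+r}.$$
Write $m_\rho$ for the middle quantity. For $[0,1]$-valued functions these inequalities give $m_\rho\le m_0^{1-r}$ and $m_0\le m_\rho^{1-r}$. Moreover, $v^{1-r}\le e^{dr}(v+e^{-d})$ for all $v\ge0$.

Let $U(\rho)=\mathbb E[S_1(W_w)\mathbf 1\{h_w(x_1)=-1\}]\ge0$. Summing over $j$ and averaging gives
$$U(\rho)\le e^{dr}\big(U(0)+\tfrac18\big),\qquad U(0)\le e^{dr}\big(U(\rho)+\tfrac18\big).$$
Since $4Rp\le\frac18$, we have $U+\frac18\le A_1\le U+\frac38$. Property 3 follows.

**A polynomial that changes too quickly.** Take the largest of the values $e^{-ds}A_1(-s,0)$ and $e^{-ds}A_2(0,-s)$ over $s\in[\eta,\frac12]$. By symmetry, assume it is the first expression, attained at $s$. Set
$$H(t)=e^{dt}A_2(-s,t)/A_1(-s,0).$$
For $t\in[-\frac12,-\eta]$, property 3 and maximality give
$$0<A_2(-s,t)\le4e^{ds}A_2(0,t)\le4e^{d|t|}A_1(-s,0),$$
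so $0<H(t)\le4$. Properties 1 and 3 give $H(\eta)<-\frac14$.

By property 2, the absolute Taylor coefficients of $H$ sum to at most $40Re^d\le e^{2d}$. Its Taylor polynomial $H_D$ of degree $D=\lceil3d+4\rceil$ is thus within $\frac1{16}$ of $H$ on $[-\frac12,\frac12]$. Hence $|H_D|\le5$ on $[-\frac12,-\eta]$, and $H_D(-\eta)-H_D(\eta)\ge\frac18$.

Let $\Delta$ be the maximum of $|H_D|$ on $[-\frac12,\eta]$. Markov's inequality for polynomials gives $|H_D'|\le4D^2\Delta$ on that interval. For small $c'$ and $\gamma$ we have $8\eta D^2\le\frac1{100}$. Then $\Delta\le5+\Delta/100$, so $\Delta\le6$, and $H_D(-\eta)-H_D(\eta)\le\frac6{100}<\frac18$. This is the required contradiction. $\square$

### D. Proof of Theorem 4

Deriving hardness from public-key encryption follows Kearns & Valiant (1994). Placing an encoded secret in a concept follows Decatur et al. (1999). The learner uses the sunflower plucking of Razborov (1985).

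**The class.** After a polynomial rescaling of the security parameter, assume that key generation uses a seed $r\in\{0,1\}^n$ and that encryptions of a bit have length $n$. Decryption returns a bit on every string. Choose
$$L=4^{k+1}kn,\qquad\text{a prime }q\in(nL,2nL],\qquad D=q^2+1,\qquad N=LD^k .$$
Regard $r$ as the coefficients of a polynomial of degree less than $n$ over $\mathbb F_q$. Let $v_r\in\mathbb F_2^{q\times q}$ be the indicator of its graph.

A *tag* is a pair $t=(c_0,c_1)$ of $n$-bit strings. Let $A$ map tags to $\mathbb F_2^{q\times q}$ and come from an efficient $kN$-wise independent family.

An instance consists of public parameters, a tag $t$, a bit $b$, and a claimed plaintext and encryption randomness for $c_b$. It is *valid* if its parameters are $(pk,A)$, where $pk$ is the public key generated from $r$, and the claimed plaintext and randomness reproduce $c_b$. Define $h_{r,A}(x)=+1$ exactly when
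$$x\text{ is valid},\qquad\mathrm{Dec}(c_0)\ne\mathrm{Dec}(c_1),\qquad\langle A(t),v_r\rangle=b,$$
and $h_{r,A}(x)=-1$ otherwise. The class consists of the $h_{r,A}$ for which $A$ is *good*, as defined next.

**Decoding from disjunctions.** For $1\le j\le k$, a *$j$-system* is a collection of $N$ lists of $j$ pairs $(t,b)$, in which all $Nj$ tags are distinct. Each list imposes one linear equation on a tensor $T\in(\mathbb F_2^D)^{\otimes j}$:
$$\Big\langle T,\ \bigotimes_{m=1}^j(A(t_m),b_m)\Big\rangle=0.\tag{5}$$
Call $(i,y)\in\mathbb F_q^2$ a *candidate* if some solution $T$, restricted to the indices $(\{i\}\times\mathbb F_q)^j$, equals $e_{(i,y)}^{\otimes j}$. Candidates can be found by linear algebra. Call $A$ good if every $j$-system has fewer than $L$ candidates for each $i$.

A random $A$ is good with probability $1-o(1)$. To see this, fix tensors $T_1,\dots,T_L$ whose restrictions correspond to distinct points $(i,y_1),\dots,(i,y_L)$, and fix one list. Condition on all coordinates of its $j$ vectors except these $L$, leaving uniform vectors $a_1,\dots,a_j\in\mathbb F_2^L$. The left side of (5) for $T_e$ is $\prod_ma_m[e]$ plus terms that each omit some $a_m$.

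Let $\delta$ be the conditional probability that all $L$ equations hold. We use the box argument of Babai et al. (1992). Take independent copies $a'_m$. By $j$ applications of Cauchy–Schwarz, with probability at least $\delta^{2^j}$ the equations hold at all $2^j$ choices between $a_m$ and $a_m'$. Summing over those choices gives $\prod_m(a_m[e]+a'_m[e])=0$ for every $e$, an event of probability $(1-2^{-j})^L$. Hence $\delta\le e^{-L/4^k}=e^{-4kn}$.

The $N$ lists are independent. A union bound over $j$, $i$, the tensors and the systems bounds the probability that $A$ is not good by
$$kq\cdot2^N\cdot2^{3knN}\cdot e^{-4knN}=o(1).$$

Now suppose that $A$ is good and that every list contains a pair with $\langle A(t),v_r\rangle=b$. Then $(v_r,1)^{\otimes j}$ solves (5). All $q$ points of the graph of $r$ are therefore among the at most $qL$ candidates.

Given $s$ points, the algorithm of Guruswami & Sudan (1999) lists, in polynomial time, all polynomials of degree less than $n$ that pass through more than $\sqrt{ns}$ of them. Since $q>\sqrt{nqL}$, we obtain a list containing $r$.

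**Proof of (a).** Suppose first that $(pk,A)$ is known. The label of a valid instance depends only on $(t,b)$, so reduce each bag to the set of pairs $(t,b)$ of its valid instances.

If both $(t,0)$ and $(t,1)$ occur, errorless decryption means that the claimed plaintexts are the true ones. If they differ, exactly one of the two instances is positive, and we call the bag *certified*. If they agree, both instances are negative and we delete them. Every uncertified bag thus reduces to a set of at most $k$ pairs with distinct tags, and this set has the same label as the bag.

Initialize a family $\mathcal F$ with the reduced sets of the uncertified positive training bags. Let $N'=(k+1)N$. While $|\mathcal F|>k\cdot k!\,N'^k$, perform the following steps.

1. Find $N'$ members of equal size that form a sunflower, meaning that all their pairwise intersections equal one common core. The lemma of Erdős & Rado (1960) guarantees such a sunflower among any more than $k!\,N'^k$ sets of one size at most $k$, and its greedy proof is efficient.
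2. Remove the core to obtain disjoint petals. Each petal shares a tag with at most $k$ others, so select $N$ petals that form a $j$-system.
3. Decode this system. If some listed seed $r'$ gives a concept $h_{r',A}$ consistent with the sample, output that concept.
4. Otherwise, replace the sunflower in $\mathcal F$ by its core.

If every selected petal is positive, step 3 succeeds. So at step 4 some petal is negative, which forces the core to be positive. Consequently, every member of $\mathcal F$ remains positive, and every uncertified positive training bag continues to contain a member. Each iteration shrinks $\mathcal F$.

If the loop ends, output the rule that labels a bag positive when it is certified or its reduced set contains a member of $\mathcal F$. In either case the output is consistent with the sample, and its description length is polynomial in $n$, independently of the sample size.

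To find $(pk,A)$, try the parameters of each instance of one positive bag, and keep any consistent output. If there is no positive bag, output the constant $-1$. By Occam's razor (Blumer et al., 1987), a consistent hypothesis of $s$ bits has error at most $\epsilon$ with probability $1-\delta$ once the sample has size $O((s+\log(1/\delta))/\epsilon)$. This proves (a).

**Proof of (b).** Choose $r$ and $A$ at random, and give the two bag labels equal probability.

- For a positive bag, encrypt a uniform bit and its complement to form a tag. Include the two valid instances with that tag, one opening each ciphertext.
- For a negative bag, take two independent instances. Each has a tag formed from two independent encryptions of one uniform bit, and opens a uniformly chosen ciphertext.

These bags are consistent with $h_{r,A}$ and can be sampled from $(pk,A)$ alone. Exactly the positive ones are certified, which gives the single-feature set kernel mentioned in Section 4.

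Let $g$ be an instance classifier. Let $p_+$ and $p_-$ be the probabilities that it accepts a random member of a positive and a negative bag, respectively. Its bag error is at least
$$\tfrac12\max(0,1-2p_+)+\tfrac12\big(1-(1-p_-)^2\big)\ \ge\ \tfrac38-\max(0,p_+-p_-).$$
Error at most $1/3$ therefore forces $p_+-p_-\ge1/24$.

Suppose the learner in (b) exists. An adversary receives $pk$ and an encryption $c$ of an unknown uniform bit. It draws $A$, runs the learner on simulated bags, and estimates $p_+-p_-$ to within $1/100$, with negligible failure probability. If the estimate is below $1/48$, it guesses at random.

Otherwise it picks uniform bits $u$ and $b$, sets $c_b=\mathrm{Enc}(u)$ and $c_{1-b}=c$, and applies $g$ to the instance that opens $c_b$. It guesses $1-u$ if $g$ accepts, and $u$ otherwise. This guess is correct with probability $\frac12+\frac12(p_+-p_-)$.

The map $A$ is good with probability $1-o(1)$, and the learner then succeeds with probability at least $1/2$. The adversary therefore has constant advantage, contradicting semantic security. $\square$
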